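# Complexity of Lipschitz Relatively Monotone Variational Inequalities over Countable Products in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a relatively monotone variational inequality over a countable product can be solved with $N$ evaluations of its cost mapping. The setting is a Hilbert sum, the mapping is single-valued and $L$-Lipschitz, and the factors have square summable diameters $d_1\ge d_2\ge\dots$. A deterministic method which does not use the weights reduces the gap function to
$$L\Big[\frac1N\Big(\sum_{s\le N}d_s\Big)^2+\sum_{s>N}d_s^2\Big],$$
up to a factor $O(\log^2N)$. On products of infinite-dimensional balls, no randomized method improves on this by more than a polylogarithmic factor. For each prescribed weight sequence, known to the method, the same formula holds after factors whose weights lie in the same dyadic interval are merged.

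**Key words:** Countable product of sets, Dry friction, Lower bounds, Oracle complexity, Relative monotonicity, Variational inequalities

## 1. Introduction

Equilibrium models with infinitely many agents, dates or states lead to variational inequalities over a countable Cartesian product. Their solutions do not change when each block of the cost mapping is multiplied by a positive weight. Rosen (1965) used this freedom to prove uniqueness of equilibria in concave games, and Konnov (2001) built on it the notion of relative monotonicity. Allevi et al. (2001, 2004) obtained existence theorems for the corresponding vector problems, first over finite and then over countable products. In these theorems the weights need only exist, and relative monotonicity serves as well as monotonicity.

We ask whether it also serves as well for finding a solution. For a monotone $L$-Lipschitz mapping on a set of diameter $D$, the best guaranteed gap after $N$ evaluations is of order $LD^2/N$ (see Nemirovski, 2004; Diakonikolas, 2020; Ouyang and Xu, 2021; Cai and Zheng, 2023). One can apply the monotone theory in the weighted norm (see, e.g., Sharma, 2025). However, the return to the original norm involves the ratio of the extreme weights, which can be infinite for a countable product. For linear complementarity problems with an explicitly given matrix, E.-Nagy and Végh (2026) obtain bounds governed by the best row scaling. We know of no published evaluation bound for nonlinear mappings over countable products that is uniform in the weights.

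In this paper, we answer the question for single-valued Lipschitz mappings in Hilbert space, up to logarithmic factors. Roughly speaking, relative monotonicity replaces $D^2=\sum d_s^2$ by $(\sum d_s)^2$. Thus $K$ equal infinite-dimensional balls cost about $K$ times as many evaluations as in the monotone case, and on some countable products no power rate is possible. The weights matter only through the way they divide the blocks into dyadic classes.

The upper bound comes from a regularized proximal method with dry friction. That friction yields finite termination and tolerates errors is known from Baji and Cabot (2006) and Adly and Attouch (2020). Here it absorbs errors block by block, and hence in all weighted norms at once. The lower bound uses the standard device of revealing one hidden direction per evaluation (Nemirovski and Yudin, 1983; Carmon et al., 2020). Its new ingredient is a Lipschitz coupling which forces most blocks to be solved one after another.

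## 2. Problem formulation and basic facts

Let $E_s$, $s\in I=\{1,2,\dots\}$, be real Hilbert spaces and let $E$ be their Hilbert sum. Let $U_s\subseteq E_s$ be a nonempty closed convex set of diameter $d_s$. After a translation, $0\in U_s$. We assume that
$$0<D^2=\sum_{s\in I}d_s^2<\infty,$$
so that $U=\prod_{s\in I}U_s$ is a subset of $E$ of diameter $D$. Finite products are included, since $d_s=0$ is allowed.

For $G=(G_s\mid s\in I):U\to E$, set
$$\operatorname{gap}_G(u)=\sup_{v\in U}\langle G(u),u-v\rangle=\sum_{s\in I}\sup_{v_s\in U_s}\langle G_s(u),u_s-v_s\rangle .\tag{1}$$
Every term on the right is nonnegative, and $u\in U$ solves the variational inequality exactly when its gap is zero.

DEFINITION 1. Let $\gamma=(\gamma_s)$ be a sequence of positive numbers. The mapping $G$ is *$\gamma$-monotone* if
$$\sum_{s\in I}\gamma_s\langle G_s(u)-G_s(v),u_s-v_s\rangle\ge0\tag{2}$$
whenever $u,v\in U$ differ in finitely many blocks. We write $\mathcal M(\gamma,L)$ for the class of $\gamma$-monotone mappings that are $L$-Lipschitz in the norm of $E$, and $\mathcal M(L)$ for the union of these classes over all $\gamma$.

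LEMMA 1. *Suppose that $G$ is relatively monotone in the sense of (Definition 2, Allevi et al., 2004), i.e., for some positive sequences $\alpha,\beta$,*
$$\sum_{s\in I}\langle\alpha_sG_s(u)-\beta_sG_s(v),u_s-v_s\rangle\ge0\quad\forall u,v\in U.$$
*Then $G$ is $(\alpha+\beta)$-monotone.*

It suffices to exchange $u$ and $v$ and add the two inequalities.

DEFINITION 2. A *deterministic method with $N$ evaluations* chooses points $u^1,\dots,u^{N+1}\in U$, where $u^k$ depends only on $G(u^1),\dots,G(u^{k-1})$, and returns $u^{N+1}$. A *randomized method* is a measurable random choice of a deterministic one. A method knows $U$ and the class to which $G$ belongs. Operations that do not involve $G$ are not counted.

For a square summable family $a$ of nonnegative numbers, let $a_j^*$ be its $j$th largest term, and set
$$\omega_N(a)=\frac1N\Big(\sum_{j\le N}a_j^*\Big)^2+\sum_{j>N}(a_j^*)^2,\qquad \lambda_N=1+\ln N .$$
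By Holmstedt (1970), $\sqrt{N\omega_N(a)}$ is equivalent to the $K$-functional of $a$ for the pair $(l_1,l_2)$ at $\sqrt N$. We shall apply $\omega_N$ to $d=(d_s)$ and to the family $d^\gamma$ defined by
$$I_j=\{s\mid 2^j\le\gamma_s<2^{j+1}\},\qquad d_j^\gamma=\Big(\sum_{s\in I_j}d_s^2\Big)^{1/2},\qquad j\in\mathbf Z .$$

LEMMA 2. *The sequence $N\omega_N(a)$ is nondecreasing, and its first term is $\sum_j a_j^2$.*

*Proof.* Its $N$th increment is at least $2a^*_{N+1}\sum_{j\le N}a_j^*-N(a_{N+1}^*)^2\ge0$. □

## 3. Upper bounds

Dividing $G$ by $L$, we may describe the method for $L=1$. Fix an integer $n\ge1$, and let $J$ consist of $n$ indices with the largest diameters. Set
$$A=\sum_{s\in J}d_s,\qquad m_s=1+\frac{nd_s}{A}\ \ (s\in J),\qquad \delta=\frac{D}{400n^3},\qquad T=\lceil\log_2(6400n^3)\rceil .$$
Note that $\sum_{s\in J}m_s=2n$.

METHOD. Put $u^0=0$ and $b_s^0=0$, $s\in J$. At step $k=1,2,\dots$, define $\Phi:U\to U$ by letting $\Phi_s(v)$ be the minimizer over $w\in U_s$ of
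$$\begin{cases}\langle G_s(v)-b_s^{k-1},w\rangle+\dfrac{\|w\|^2}{2m_s}+\|w-u_s^{k-1}\|^2+\delta\|w-u_s^{k-1}\|,& s\in J,\\[2mm] \langle G_s(v),w\rangle+\|w\|^2,& s\notin J.\end{cases}$$
Using $T$ evaluations, compute $v^k=\Phi^{T-1}(u^{k-1})$ and $u^k=\Phi(v^k)$.

For $s\in J$, put $p_s^k=2(u_s^{k-1}-u_s^k)$. The optimality condition provides $\nu_s^k$ in the normal cone of $U_s$ at $u_s^k$, and $\xi_s^k$ with $\|\xi_s^k\|\le1$ and $\langle\xi_s^k,p_s^k\rangle=\|p_s^k\|$, such that
$$p_s^k=G_s(v^k)+u_s^k/m_s+\nu_s^k-b_s^k,\qquad\text{where } b_s^k:=b_s^{k-1}+\delta\xi_s^k .\tag{3}$$
If $\|p_s^k\|\le\delta/2$ for all $s\in J$, stop and return $u^k$.

To analyse the method, we first eliminate the blocks outside $J$. Write $u=(x,y)$, where $x=(u_s)_{s\in J}$, and let $\Psi(u)$ be the projection of $(-G_s(u)/2)_{s\notin J}$ onto $\prod_{s\notin J}U_s$. This is the part of $\Phi(u)$ outside $J$. Since $\Psi$ is $\frac12$-Lipschitz, $\Psi(x,\cdot)$ has a unique fixed point $y(x)$.

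LEMMA 3. *If $G\in\mathcal M(\gamma,1)$, then $H(x)=(G_s(x,y(x)))_{s\in J}$ is $\gamma$-monotone on $\prod_{s\in J}U_s$.*

*Proof.* Let $P_M$ set to zero the blocks with $s>M$, and let $y^M(x)$ be the fixed point of $P_M\Psi(x,\cdot)$. Then
$$\|y^M(x)-y(x)\|\le2\|P_My(x)-y(x)\|\to0 .$$
Apply (2) to $(x,y^M(x))$ and $(x',y^M(x'))$. The terms with $s\notin J$ are nonpositive, because projections are monotone. Hence the sum over $J$ is nonnegative, and we let $M\to\infty$. □

THEOREM 1. *For every $G\in\mathcal M(L)$, the method stops after at most $1400\,n\lambda_n^2$ evaluations and returns a point $u$ with $\operatorname{gap}_G(u)\le L\omega_n(d)$.*

*Proof.* Let $L=1$ and let $G$ be $\gamma$-monotone. We argue in four steps.

(i) *The inner iteration.* Each function minimized in the definition of $\Phi$ is strongly convex with modulus 2, so $\Phi$ is $\frac12$-Lipschitz. Thus
$$\|u^k-v^k\|\le2^{1-T}D\le\delta/8 .$$
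Let $x^k=(u_s^k)_{s\in J}$ and $\bar u^k=(x^k,y(x^k))$. Then
$$\|u^k-\bar u^k\|=\|\Psi(v^k)-\Psi(\bar u^k)\|\le\tfrac12\|v^k-\bar u^k\|,$$
whence $\|v^k-\bar u^k\|\le\delta/4$. Therefore
$$\|G_s(v^k)-H_s(x^k)\|\le\delta/4,\qquad s\in J.\tag{4}$$

(ii) *A decreasing quantity.* In this step and the next, sums run over $J$. Put $w_{s,k}=\gamma_s\|p_s^k\|^2$ if $\|p_s^k\|>\delta/2$, and $w_{s,k}=0$ otherwise. Let $W_k=\sum_sw_{s,k}$.

Subtract (3) at step $k+1$ from (3) at step $k$, take the inner product with $\gamma_sp_s^{k+1}=2\gamma_s(u_s^k-u_s^{k+1})$, and sum. The contributions of $H$ and of the normal vectors are nonnegative. By (4), replacing $G$ by $H$ costs at most $\gamma_s(\delta/2)\|p_s^{k+1}\|$ in block $s$, whereas $b_s^{k+1}-b_s^k$ contributes $\gamma_s\delta\|p_s^{k+1}\|$. Hence
$$\sum_s\gamma_s\Big(1+\frac1{2m_s}\Big)\|p_s^{k+1}\|^2\le\sum_s\gamma_s\Big(\|p_s^k\|-\frac\delta2\Big)\|p_s^{k+1}\|\le\frac{W_k}2+\frac12\sum_s\gamma_s\|p_s^{k+1}\|^2 .$$
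It follows that
$$W_k\ge W_{k+1}+\sum_s w_{s,k+1}/m_s,\qquad k\ge1.\tag{5}$$

(iii) *The number of steps.* Consider a step $k\ge2$ at which the method does not stop, so that $W_k>0$. The indices with $w_{s,k}\ge W_k/(2n)$ carry at least half of $W_k$. Assign the step to one of them, say $s$, for which $m_s$ is largest. By (5) and $\|p_s^k\|\le2D$,
$$W_{k-1}\ge\Big(1+\frac1{2m_s}\Big)W_k,\qquad \gamma_s\delta^2/4\le W_k\le8n\gamma_sD^2 .$$
The ratio of the last two bounds is $Q=32nD^2/\delta^2$. It does not depend on $\gamma$, and $\ln Q\le16\lambda_n$.

Since $W_k$ is nonincreasing and $\ln(1+1/(2m_s))\ge1/(3m_s)$, at most $1+3m_s\ln Q$ steps are assigned to $s$. Thus the method stops at a step
$$K\le2+n+6n\ln Q\le99n\lambda_n .$$
As $T\le14\lambda_n$, the evaluation bound follows.

(iv) *The gap.* Let $u=u^K$ and $v\in U$. We have $\langle u_s,v_s-u_s\rangle\le\|v_s\|^2/4\le d_s^2/4$ for all $s$, and $\|b_s^K\|\le K\delta$ for $s\in J$. By (3) and the optimality conditions outside $J$,
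$$\langle G_s(v^K),u_s-v_s\rangle\le\begin{cases}(K+\frac12)\delta d_s+d_s^2/(4m_s),&s\in J,\\ d_s^2/2,&s\notin J.\end{cases}$$
Write $\omega=\omega_n(d)$. Then $\sum_{s\in J}d_s^2/m_s\le A^2/n$, both $A$ and $D$ are at most $\sqrt{n\omega}$, and $K+1\le100n^2$. Using $\|G(u)-G(v^K)\|\le\delta/8$, we obtain
$$\operatorname{gap}_G(u)\le\omega/2+(K+1)\delta\sqrt{n\omega}\le\omega/2+\omega/4 .\qquad\square$$

When the weights are known, comparable blocks can be merged.

COROLLARY 1. *For each $\gamma$ and $n$, there is a deterministic method with at most $1400\,n\lambda_n^2$ evaluations which attains $\operatorname{gap}_G(u)\le2L\omega_n(d^\gamma)$ for all $G\in\mathcal M(\gamma,L)$.*

*Proof.* Set $G'_s=2^{-j}\gamma_sG_s$ for $s\in I_j$. Then $G'$ is $2L$-Lipschitz, and $\operatorname{gap}_G\le\operatorname{gap}_{G'}$ by (1). Regard $\prod_{s\in I_j}U_s$ as one factor, of diameter $d_j^\gamma$ and weight $2^j$. On finitely many of these factors the weights are bounded. Hence (2) extends, by truncation and continuity, to points that differ in finitely many merged blocks. Now apply Theorem 1 to $G'$. □

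## 4. Lower bounds

In this section, every $E_s$ is the same infinite-dimensional Hilbert space $\mathcal H$, and $U_s$ is its closed ball of radius $d_s/2$ centered at 0. The auxiliary notation of Section 3 is no longer used.

We begin with a construction on sequences. Fix integers $1\le n\le N$ and put
$$m=\lceil2N/n\rceil,\qquad q=1-\frac1{2m}.$$
Let $X=l_2(\{0,1,\dots\})$, let $S$ be the forward shift on $X$, and let $R=\sum_{k\ge0}q^kS^k$. For $w\in X$, write $|w|_p=(\sum_{t\ge p}w(t)^2)^{1/2}$. Given $z=(z_1,\dots,z_n)\in X^n$, define nonnegative sequences $w_i,y_i,b_i,f_i$ by
$$w_i(p)^2=\mathbf 1_{\{p=0\}}+32\sum_{r<i}\frac{z_r(p)^2}{i-r},\qquad y_i(p)=\min\{w_i(p),1\}\,\big(1-|w_i|_{p+1}\big)_+,$$
$$b_i(z)=\frac{Sy_i}{\|Ry_i\|},\qquad f_i(z)=Rb_i(z).$$
Thus $\|f_i\|=1$ and $f_i=qSf_i+b_i$. Informally, $y_i$ marks how far the preceding blocks have advanced, and the target $f_i$ extends about $m$ positions further.

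LEMMA 4.

(i) *We have $\|y_i\|\ge1/4$, so that $b_i$ is well defined.*

(ii) *We have $b_i(z)(0)=0$. If $k\ge1$ and all $z_r$ vanish at positions $p\ge k$, then $b_i(z)$ vanishes at positions $p>k$.*

(iii) $\displaystyle\|b_i(z)-b_i(z')\|^2\le204^2\sum_{r<i}\frac{\|z_r-z'_r\|^2}{i-r}$.

*Proof.* We omit the index $i$ and write $y=a\psi$, where $a(p)=\min\{w(p),1\}$ and $\psi(p)=(1-|w|_{p+1})_+$.

Since $|w|_0\ge1$, there is a largest $p_0$ with $|w|_{p_0}>1/2$. Then $\psi(p)\ge1/2$ for $p\ge p_0$, and $|a|_{p_0}\ge1/2$. This proves (i). Part (ii) is immediate from the definitions.

For (iii), observe that $\{\psi>0\}$ is a final segment of the integers, on which $\sum a(p)^2\le2$. Indeed, its first term is at most 1, and so is the sum of the remaining terms. If $\psi(p)\ge\psi'(p)$, we use the identity
$$y-y'=(a-a')\psi'+a(\psi-\psi')$$
at $p$, and otherwise the symmetric one. As $|\psi(p)-\psi'(p)|\le\|w-w'\|$, this gives $\|y-y'\|\le3\|w-w'\|$.

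Next, $\|R\|\le1/(1-q)$, and $\|Ry\|^2\ge\|y\|^2/(1-q^2)$ because $y\ge0$. Hence
$$\|b-b'\|\le\frac{\|y-y'\|}{\|Ry\|}+\frac{\|y'\|\,\|R(y-y')\|}{\|Ry\|\,\|Ry'\|}\le\frac{3\|y-y'\|}{\|y\|}\le36\|w-w'\| .$$
Finally, $\|w-w'\|^2\le32\sum_{r<i}\|z_r-z'_r\|^2/(i-r)$ by the triangle inequality at each position, and $36\sqrt{32}<204$. □

The next lemma shows that abandoning a few blocks does not help a method. Its covering argument is familiar from the depth-robust graphs of Erdős et al. (1975).

LEMMA 5. *If all $z_i$ vanish at positions $p>N$, then $\sum_{i=1}^n\|z_i-f_i(z)\|^2\ge n/64$.*

*Proof.* Call $i$ *good* if $\|z_i-f_i\|\le1/4$, and *bad* otherwise. For good $i$, let $l_i$ be the largest $p$ with $|z_i|_p\ge1/4$. Then $l_i\le N$. We claim that, for integers $l\ge0$,
$$i\text{ good and }|w_i|_l\ge1\quad\Longrightarrow\quad l_i>l+m .\tag{6}$$
Indeed, in this case $y_i$ vanishes at positions $p<l$, so $|f_i|_{l+1}=1$. Since $f_i\ge q^mS^mf_i$ coordinatewise and $q^m\ge1/2$, we get $|f_i|_{l+1+m}\ge1/2$, and (6) follows. Taking $l=0$ shows that $l_i>m$ for all good $i$.

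Call $a$ an *anchor* if, for every $i$ with $a<i\le n+1$, at least half of the indices $a,\dots,i-1$ are good. In particular, anchors are good. For an anchor $a$, we show by induction that $l_i>l_a+m$ for every good $i>a$. By the induction hypothesis, all good $r\in[a,i)$ satisfy $l_r\ge l_a$. Therefore
$$|w_i|_{l_a}^2\ge32\cdot\frac1{16}\sum_{a\le r<i,\ r\text{ good}}\frac1{i-a}\ge1,$$
and (6) applies. Consequently, there are at most $N/m\le n/2$ anchors.

Each other index begins an interval in which more than half of the indices are bad. Choosing such intervals successively from left to right, we cover all non-anchors by disjoint ones. Hence at least $n/4$ indices are bad, and each contributes at least $1/16$ to the sum. □

PROPOSITION 1. *Let $1\le n\le N$, $\rho>0$ and $\kappa=1/(1000N)$. Let $B_1,\dots,B_n\subset I$ be disjoint finite sets such that*
$$\sum_{s\in B_i}d_s^2\ge4\rho^2,\qquad \gamma_s\le\kappa^2\gamma_{s'}\quad\text{for } s\in B_{i+1},\ s'\in B_i .$$
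*Then, for every randomized method with $N$ evaluations, there is $G\in\mathcal M(\gamma,L)$ for which the output $u$ satisfies, with probability at least $1/2$,*
$$\operatorname{gap}_G(u)\ge\frac{L\,n^2\rho^2}{5\cdot10^5\,N\sqrt{\lambda_n}} .$$

*Proof.* Discard the indices with $d_s=0$, put $B=\bigcup_iB_i$, and choose $0<r_s\le d_s/2$ with $\sum_{s\in B_i}r_s^2=\rho^2$. Let
$$\eta=\frac1{64m},\qquad\theta=\frac{\eta}{\sqrt{N+1}},\qquad\sigma(t)=\operatorname{sign}(t)\,(|t|-\theta)_+ .$$
Take an orthonormal system $h_1,\dots,h_{N+1}$ in $\mathcal H$. For $u\in U$ and $s\in B$, define $\zeta_s\in X$ by $\zeta_s(p)=\sigma(\langle u_s,h_p\rangle/r_s)$ for $1\le p\le N$, and $\zeta_s(p)=0$ otherwise. Put $z_i=\rho^{-2}\sum_{s\in B_i}r_s^2\zeta_s$ and
$$F_s(u)=u_s-r_s\sum_{p=1}^{N+1}\big(qS\zeta_s+b_i(z)\big)(p)\,h_p,\qquad s\in B_i .\tag{7}$$
Set $F_s=0$ for $s\notin B$, and $G=LF/(206\sqrt{\lambda_n})$.

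(i) *$G\in\mathcal M(\gamma,L)$.* Let $\Delta$ denote the difference of values at two points of $U$. Then
$$r_s\|\Delta\zeta_s\|\le\|\Delta u_s\|,\qquad \rho^2\|\Delta z_i\|^2\le\sum_{s\in B_i}\|\Delta u_s\|^2 .$$
By Lemma 4(iii), $\sum_i\rho^2\|\Delta b_i\|^2\le204^2\lambda_n\|\Delta u\|^2$. Thus $F$ is $(2+204\sqrt{\lambda_n})$-Lipschitz, and $G$ is $L$-Lipschitz.

Put $t_i=(\sum_{s\in B_i}\gamma_s\|\Delta u_s\|^2)^{1/2}$. The same lemma and the separation of the weights give
$$\big(\max_{s\in B_i}\gamma_s\big)^{1/2}\rho\,\|\Delta b_i\|\le204\sum_{r<i}\kappa^{i-r}t_r .$$
Hence
$$\sum_s\gamma_s\langle\Delta F_s,\Delta u_s\rangle\ge(1-q)\sum_it_i^2-204\sum_{r<i}\kappa^{i-r}t_rt_i\ge\Big(\frac1{4N}-\frac{204\kappa}{1-\kappa}\Big)\sum_it_i^2\ge0 .$$

(ii) *If $|\langle u_s,h_{N+1}\rangle|\le\theta r_s$ for all $s\in B$, then the asserted gap bound holds at $u$.* Put $x_s=u_s/r_s$. Extend the system to an orthonormal sequence $(h_p)_{p\ge1}$ whose new members are orthogonal to all $x_s$, $s\in B$. Write $Vf=\sum_{p\ge1}f(p)h_p$.

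For $s\in B_i$, let $v_s=r_sVf_i(z)\in U_s$ and $\varepsilon_s=\|x_s-Vf_i\|$. The sequence $(\langle x_s,h_p\rangle)_{p\ge1}$ lies within $\eta$ of $\zeta_s$, so $\|\zeta_s-f_i\|\le\varepsilon_s+\eta$. Moreover, (7) reads
$$F_s(u)/r_s=x_s-Vf_i-qVS(\zeta_s-f_i).$$
It follows that
$$\frac{\langle F_s(u),u_s-v_s\rangle}{r_s^2}\ge\frac{\varepsilon_s^2}{2m}-\eta\varepsilon_s\ge\frac{\varepsilon_s^2}{4m}-m\eta^2\ge\frac{\|\zeta_s-f_i\|^2}{8m}-2m\eta^2 .$$
Multiply by $r_s^2$ and sum over $s$. By convexity of the squared norm, Lemma 5 and $m\le3N/n$,
$$\operatorname{gap}_F(u)\ge n\rho^2\Big(\frac1{512m}-\frac1{2048m}\Big)\ge\frac{n^2\rho^2}{2048N}.$$
It remains to note that $206\cdot2048<5\cdot10^5$.

(iii) *Choice of the system.* Fix an orthonormal family $e_{p,j}$, $1\le p\le N+1$, $1\le j\le M$, and take $h_p=e_{p,j_p}$ with independent uniform indices $j_p$.

Run a deterministic method with modified answers: the $k$th answer is computed after setting $\zeta_s(p)=0$ for all $p\ge k$. By Lemma 4(ii), this answer depends only on $u^k$ and $h_1,\dots,h_k$. Hence $u^k$ depends only on $h_1,\dots,h_{k-1}$.

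Let $r_*=\min_{s\in B}r_s$. By Bessel's inequality, for given $k$ and $p$, at most $D^2/(\theta r_*)^2$ values of $j$ satisfy $|\langle u_s^k,e_{p,j}\rangle|>\theta r_s$ for some $s\in B$. If $M\ge2(N+1)^2D^2/(\theta r_*)^2$, then with probability at least $1/2$,
$$|\langle u_s^k,h_p\rangle|\le\theta r_s\qquad\text{for all } s\in B,\ 1\le k\le p\le N+1 .$$
On this event the modified answers are the true ones, and (ii) applies to $u^{N+1}$. For a randomized method, averaging shows that one of the finitely many systems $(h_p)$ has the required property. □

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let $U$ be a product of balls as above. For every weight sequence $\gamma$ and every randomized method with $N$ evaluations, there is $G\in\mathcal M(\gamma,L)$ for which the output satisfies*
$$\operatorname{gap}_G(u)\ge c\,\lambda_N^{-9/2}L\,\omega_N(d^\gamma)$$
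*with probability at least $1/2$.*

*Proof.* Write $a=d^\gamma$, $A=\sum_{j\le N}a_j^*$, $\tau=\sum_{j>N}(a_j^*)^2$ and $\omega=A^2/N+\tau$. By a grouping similar to that of Montgomery-Smith (1990), we first find a number $\chi>0$ and $k\le N$ disjoint finite intervals of $\mathbf Z$, on each of which $\sum a_j^2\ge\chi^2$, such that
$$k^2\chi^2\ge N\omega/(6\lambda_N^2).\tag{8}$$

Suppose that $\tau\le2A^2/N$. Since $\sum_{k\le N}1/k\le\lambda_N$, some $k\le N$ satisfies $ka_k^*\ge A/\lambda_N$. Take the singletons carrying the $k$ largest terms, and $\chi=a_k^*$.

Suppose that $\tau>2A^2/N$. Every term outside the $N$ largest then has square less than $\tau/(2N)$. Choose finitely many of these terms whose squares sum to at least $3\tau/4$. Scan them in the order of $\mathbf Z$, closing an interval as soon as its sum of chosen squares reaches $\chi^2=\tau/(4N)$. Each interval uses less than $3\tau/(4N)$, so we obtain $k=N$ intervals. In both cases (8) holds.

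Let $h=\lceil2\log_2(1000N)\rceil$, so that $h+1\le22\lambda_N$. List the intervals in decreasing order and keep every $(h+1)$th, beginning with the first. This leaves $n\ge k/(22\lambda_N)$ intervals. From the classes $I_j$ indexed by the $i$th remaining interval, choose a finite set $B_i$ with $\sum_{s\in B_i}d_s^2\ge\chi^2/4$. The weights in $B_{i+1}$ are at most $2^{-h}\le(1000N)^{-2}$ times those in $B_i$. Proposition 1 with $\rho=\chi/4$, together with (8), gives the result. □

## 5. Optimal rates and the vector case

For a class $\mathcal C$ of mappings, let $\varepsilon_N(\mathcal C)$ be the infimum of those $\varepsilon$ for which some randomized method with $N$ evaluations attains $\operatorname{gap}_G\le\varepsilon$ with probability greater than $1/2$ for every $G\in\mathcal C$.

THEOREM 3. *Let $U$ be a product of balls as in Section 4. With absolute constants $c_1,c_2>0$, for all $N\ge1$ and all $\gamma$,*
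$$c_1\lambda_N^{-9/2}\le\frac{\varepsilon_N(\mathcal M(\gamma,L))}{L\,\omega_N(d^\gamma)}\le c_2\lambda_N^2,\qquad c_1\lambda_N^{-9/2}\le\frac{\varepsilon_N(\mathcal M(L))}{L\,\omega_N(d)}\le c_2\lambda_N^2 .$$
*The upper bounds hold for every product considered in Section 2 and are attained by deterministic methods.*

*Proof.* The first lower bound is Theorem 2. The second is its special case $\gamma_s=2^{-s}$.

For $N\ge1400$, take the largest $n$ with $1400n\lambda_n^2\le N$. Then $N/n\le2800\lambda_N^2$, and $\omega_n\le(N/n)\omega_N$ by Lemma 2. Apply Corollary 1 and Theorem 1. For $N<1400$, a minimizer of $\langle G(0),\cdot\rangle$ over $U$ has gap at most $LD^2\le LN\omega_N$. □

Evaluating $\omega_N(d)$ gives the following comparison with the monotone rate $LD^2/N$.

COROLLARY 2. *Let $U$ be a product of balls as in Section 4. Up to constants and powers of $\lambda_N$, the error $\varepsilon_N(\mathcal M(L))$ equals*

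(i) *$KLD^2/N$, if there are $K\le N$ nontrivial factors, all of the same diameter;*

(ii) *$LN^{-\min\{1,\,2a-1\}}$, if $d_s=s^{-a}$ with fixed $a>1/2$.*

*If $d_s=s^{-1/2}/\ln(s+1)$, then $\varepsilon_N(\mathcal M(L))$ is not $O(N^{-b})$ for any $b>0$.*

The upper bound passes to vector problems through the scalarization used in (Section 5, Allevi et al., 2004). Let $F$ be a real Banach space ordered by a closed convex solid cone $C$, with conjugate cone $C^*$. For a single-valued $G:U\to L(E,F)$ and $z\in C^*\setminus\{0\}$, define $G_z:U\to E$ by $\langle G_z(u),v\rangle=(z,G(u)v)$.

COROLLARY 3. *Suppose that $G_z\in\mathcal M(L)$, and let $e\in C$ satisfy $(z,e)=1$. Then $1400\,n\lambda_n^2$ evaluations suffice to find $u\in U$ such that*
$$G(u)(v-u)+L\omega_n(d)\,e\notin-\operatorname{int}C\quad\forall v\in U.$$

*Proof.* Apply Theorem 1 to $G_z$. The functional $z$ is nonnegative at the displayed vector and negative on $-\operatorname{int}C$. □

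We finish with an example showing that Theorem 1 does not hold for the ordinary proximal point method, although that method also ignores the weights. Let $U$ be the product of $K\ge3$ unit discs in $\mathbf C=\mathbf R^2$, and let $\theta_s=2^{s-K}$. Set
$$G_1(u)=(e^{(1-i)\theta_1}-1)u_1,\qquad G_s(u)=u_s-\varphi(u_{s-1})\ \ (s\ge2),\qquad \varphi(\zeta)=\frac{\zeta^2}{\max\{|\zeta|,1/2\}^2}.$$
The function $\varphi$ is 4-Lipschitz and $G$ is 5-Lipschitz. Since $e^{\theta_1}\cos\theta_1>1$, each $G_s$ is strongly monotone in $u_s$. Thus $G$ is $\gamma$-monotone for $\gamma_s=t^s$ with small $t>0$.

Put $a_1=1$ and $a_s=(a_{s-1}/|a_{s-1}|)^2/(2-e^{-i\theta_s})$, so that $1/2\le|a_s|\le1$. Start the exact proximal point method with unit step at $u^0=(a_s)$. Substitution in $u^k+G(u^k)=u^{k-1}$ shows that, for $1\le k\le2^{K-2}$, its iterates are
$$u_1^k=e^{(i-1)k\theta_1},\qquad u_s^k=a_se^{ik\theta_s}\quad(s\ge2).$$
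Taking $v_K=\varphi(u^k_{K-1})$ in (1), we get for all these $k$
$$\operatorname{gap}_G(u^k)\ge|G_K(u^k)|^2=|a_K|^2\,|1-e^{-i}|^2>1/5 .$$
So this method needs exponentially many steps to reach the gap $1/5$. Theorem 1 with $n=100K^2$ reaches it in $O(K^2\log^2K)$ evaluations.

We have not determined the exact logarithmic factors in Theorem 3. Nor do we know whether a single method that ignores the weights can attain the finer rate $\omega_N(d^\gamma)$, up to such factors, for every $\gamma$.
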